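# Matrix Completion Under Piecewise Monotonic Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganti, Balzano and Willett proposed completing a high-rank matrix by modelling it as an unknown monotonic Lipschitz function of a matrix of rank $r$. We determine the role of monotonicity in this model. It is not needed statistically: for every Lipschitz link, $d$ noisy entries per row give mean squared error $O(\sqrt{r/d})$. Computationally, each monotonic piece of the link costs a factor of $r$.

We give a polynomial-time algorithm with error $O((r^k/d)^{1/(k+1)})$ for links with $k$ monotonic pieces. It is not told the link, $k$, $r$ or the sampling distribution. For sparsely observed matrices we prove matching lower bounds for low-degree estimators: the factor $r^k$ is optimal at exact rank $r$, and the whole rate is optimal for approximately low-rank matrices. In particular, at small fixed error, $O(nr)$ entries suffice for every monotonic Lipschitz link, while low-degree estimators need $\Omega(nr^2)$ entries for every other Lipschitz link, even a known one.

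## 1 Introduction

Matrix completion asks for all the entries of a matrix given a random sample of them. A bounded $n\times n$ matrix of rank $r$ can be completed efficiently, to any fixed accuracy, from $O(nr)$ entries. Ratings, similarities and sensor readings, however, are often nonlinear functions of low-rank scores, and such matrices can have full rank. Ganti, Balzano and Willett [1] argued that the cost of completion should still depend only on the rank of the scores. They assumed that the nonlinearity, or *link*, is monotonic.

Many links are not. A sensor may record only a magnitude, and a preference may peak at an ideal point. The following example shows what can change. Let $F_1,F_2$ be matrices of rank $r$ with entries $\pm1$. Their sum has rank at most $2r$, but entrywise
$$|F_1+F_2|=1+F_1\circ F_2,$$
where $\circ$ is the entrywise product. The linear terms have disappeared, and the product can spread its energy evenly over $r^2$ singular values. This suggests that efficient completion needs $nr^2$ entries, although the matrix has only $O(nr)$ parameters.

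We show that this obstruction is present in every non-monotonic link. We also show that its version with $k$ factors is the worst case for links with $k$ monotonic pieces.

### 1.1 The model and our contributions

The unknown matrix is $M\in[-1,1]^{n\times m}$, with $m\le n$. We observe $N$ independent pairs
$$(e_t,X_t),\qquad e_t\sim\pi,\qquad X_t=M(e_t)+\xi_t .$$
Here $\pi$ is any distribution on $[n]\times[m]$. Given $e_t$, the noise $\xi_t$ has mean zero and variance at most one. We write $d=N/n$ and assume $2\le d\le m$. The error of an estimator is
$$\mathrm{MSE}(\hat M)=\mathbb E\sum_e\pi(e)\,\big(\hat M(e)-M(e)\big)^2 .$$

A function has *$k$ monotonic pieces* if its domain splits into at most $k$ intervals on each of which it is nondecreasing or nonincreasing. Functions act on matrices entrywise. We use two models.

**Exact rank.** For an $L$-Lipschitz link $g:[-1,1]\to[-1,1]$, with $L\ge1$, let
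$$\mathcal R(g,r)=\{g(Z):\operatorname{rank}Z\le r,\ \|Z\|_\infty\le1\}.$$
For monotonic $g$, these are the matrices studied in [1].

**Approximate rank.** The max-norm $\|Z\|_{\max}$ is the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over factorizations $Z_{ij}=\langle u_i,v_j\rangle$. It is a standard relaxation of $\sqrt{\operatorname{rank}Z}$ [3, 4]. For $R\ge1$, let $\mathcal M_k(R)$ consist of all $g(Z)$ such that $\|Z\|_{\max}\le R$ and $g:[-R,R]\to[-1,1]$ is 1-Lipschitz with $k$ monotonic pieces. In $\mathcal M_\infty(R)$ the shape of $g$ is unrestricted. If $g$ has $k$ pieces, rescaling gives
$$\mathcal R(g,r)\subseteq\mathcal M_k(L\sqrt r).$$

Our contributions are the following.

1. We give one polynomial-time algorithm with error $O((R^{2k}/d)^{1/(k+1)})$ on $\mathcal M_k(R)$, for all $k$ and $R$ at once (Sections 3 and 4). It needs no spectral assumption and no lower bound on the slope of the link.
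2. We prove that this rate is optimal for estimators of degree up to a power of $n$, when $N\le n^{3/2-\delta}$ (Section 5). With no shape restriction, the optimal rate is only $R^2/\log^2d$. Exhaustive search attains $R/\sqrt d$ in all cases.
3. At exact rank, we show that the low-degree barrier lies at $nr^2$ entries or more for every non-monotonic link. For links specified up to a monotonic change of variable, we identify the exponent of $r$ exactly.
4. Assuming that sparse parities with noise are hard, we show that no polynomial-time algorithm handles all Lipschitz links with a fixed power of $r$.

## 2 Related work

Low-rank completion is well understood [2]. For the identity link, $R/\sqrt d$ is the minimax rate over the max-norm ball [4]. Known monotonic links arise in one-bit completion [5]. For an unknown monotonic link, [1] analyses one step of an alternating method. Under spectral assumptions on $Z$, $M$ and $M-Z$, it reaches error $\sqrt{r/m}+\epsilon$ from about $(mn/\epsilon)^{2/3}$ entries.

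Two existing approaches allow non-monotonic links. Spectral and nuclear-norm methods use only smoothness. Their rate for Lipschitz links is about $d^{-2/(r+2)}$ [6, 7], which asks for $d$ exponential in $r$. The sign-series model [8] gives much smaller sample sizes, but its guarantees concern global minimizers of nonconvex rank-constrained problems. Polynomial lifting has also been used for the different problem in which the columns lie on a variety [9].

In regression, monotonic single index models can be learned by the Isotron [10, 11] or by calibration [12]. Our bound for $k=1$ is what those works lead one to expect. Our contribution is the theory for $k\ge2$. The algorithm enforces a form of multicalibration [13]. It uses defensive forecasting [14], threshold tests as in [15], and Christiano's log-determinant regularizer [16]. Polynomial approximation of Lipschitz links follows [17]. With observed Gaussian covariates, the difficulty of a link is measured by its generative exponent [18]. Here both factors of $Z$ are hidden and arbitrary, and a different quantity governs the difficulty.

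Our lower bounds use the cumulant method of Schramm and Wein [19], in a dual form close to [20]. They apply to coordinate degree in the sense of [21]. The closest earlier lower bounds are those of Luo and Gao for graphon estimation [22].

## 3 Algorithms for matrix completion

### 3.1 Exhaustive search

Without a limit on computation, the shape of the link does not affect the rate.

**Proposition 1.** *For standard Gaussian noise and every $R\ge1$, some estimator has $\mathrm{MSE}\le CR/\sqrt d$ on $\mathcal M_\infty(R)$.*

Throughout, $C$ denotes an absolute constant unless arguments are shown. The estimator aggregates exponentially many candidates (Appendix E).

### 3.2 Calibration and the PMC algorithm

The calibrated loss of [1] is convex only for monotonic links. We keep a related property that does extend. If $g$ is nondecreasing and 1-Lipschitz, and $g(\zeta)=c$, then
$$(g(z)-c)(z-\zeta)\ge(g(z)-c)^2 .$$
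So on the entries where we predict $c$, any error correlates with the matrix $Z-\zeta$. For a link with $k$ pieces, we replace $z-\zeta$ by a product over the points where $g$ crosses the level $c$. This gives a matrix of max-norm at most $(2R)^k$.

It therefore suffices to make the residuals uncorrelated with all matrices of small max-norm, at every prediction level. Treating the levels separately would lose the sharp rate. We test all predictions above a threshold together, which is enough because the crossing points move monotonically with $c$.

Set $\eta=d^{-1/2}$, $B=\lceil2\sqrt d\rceil$ and $c_b=-1+2b/B$ for $0\le b\le B$. Let $\phi_0\equiv1$. For $b\ge1$, let $\phi_b$ equal $0$ below $c_{b-1}$, equal $1$ above $c_b$, and be linear in between. Let $\mathcal K$ be the set of positive semidefinite matrices of order $n+m$ with diagonal entries at most one. Write $Y^\circ$ for the upper right $n\times m$ block of $Y\in\mathcal K$. These blocks form the unit ball of the max-norm.

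**Algorithm 1: Piecewise Monotonic Completion (PMC).**

Start with $G_b=0\in\mathbb R^{n\times m}$ and $s_b=0$ for $0\le b\le B$. For $t=1,\dots,N$:

1. For each $b$, let $W_{t,b}=Y^\circ$, where $Y$ maximizes $\log\det(I+Y)+\eta\langle G_b,Y^\circ\rangle$ over $\mathcal K$. Let $w_{t,b}=e^{\eta s_b}/\sum_ae^{\eta s_a}$.
2. For each entry $e$, put $S_t(e,p)=\sum_bw_{t,b}W_{t,b}(e)\phi_b(p)$. Let $P_t(e)$ be the smallest zero of $S_t(e,\cdot)$ in $[-1,1]$. If there is none, let $P_t(e)\in\{\pm1\}$ be the sign of $S_t(e,\cdot)$.
3. Read $(e_t,X_t)$, and put $p_t=P_t(e_t)$ and $\rho_t=X_t-p_t$. For each $b$, add $\rho_t\phi_b(p_t)$ to $G_b(e_t)$, and add $\rho_t\phi_b(p_t)W_{t,b}(e_t)$ to $s_b$.

Output $\hat M=\frac1N\sum_tP_t$.

Step 1 consists of convex programs. Feasible solutions with entrywise error $\eta/10$ suffice, so the algorithm runs in polynomial time. It estimates $M$ without estimating $g$ or $Z$.

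## 4 MSE analysis of PMC

Define the *crossing number* $\chi(g)$ as the largest $k$ for which there are a level $c$ and points $z_0<\dots<z_k$ at which $g-c$ is nonzero and alternates in sign. It is at most the number of monotonic pieces, and can be much smaller.

**Theorem 1.** *For every sampling distribution, the output of PMC satisfies the following.*

*(a) If $M\in\mathcal M_k(R)$, then*
$$\mathrm{MSE}(\hat M)\le204\left(\frac{R^{2k}}d\right)^{1/(k+1)} .$$

*(b) If $M\in\mathcal M_\infty(R)$, then $\mathrm{MSE}(\hat M)\le CR^2/\log^2d$.*

*(c) If $M\in\mathcal R(g,r)$ and $\chi(g)\le k$, with $k\ge1$, then $\mathrm{MSE}(\hat M)\le\epsilon$ whenever $d\ge C(\epsilon,k,L)\,r^k$.*

The proof is in Appendix B.

**Interpretation.** For a link with $k$ pieces, error $\epsilon$ is reached from $O_{k,L}(nr^k/\epsilon^{k+1})$ entries. There is no logarithmic factor in $n$, and the exponent of $\epsilon$ does not depend on the rank. Because the polynomials in $Z$ appear only in the analysis, the running time does not depend on $k$.

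## 5 Lower bounds

In this section $m=n$ and $\pi$ is uniform. An estimator has *degree at most $D$* if each of its entries is a sum of functions that each depend on at most $D$ of the values $X_t$. These functions may be nonlinear, and may depend arbitrarily on the link and on all the locations $e_1,\dots,e_N$. Polynomials of degree $D$ in the observed values are included.

**Theorem 2.** *Let the noise be standard Gaussian, and let $(D+1)^4\le n/(8d^2)$. The worst-case MSE of every estimator of degree at most $D$ satisfies the following.*

*(a) On $\mathcal M_k(R)$ it is at least*
$$\frac1{8k^2}\min\left\{1,\left(\frac{R^{2k}}d\right)^{1/(k+1)}\right\}.$$

*(b) On $\mathcal M_\infty(R)$ it is at least $C^{-1}\min\{1,R^2/\log^2d\}$.*

*(c) For every non-monotonic link $g$ there is $\epsilon_g>0$ such that, on $\mathcal R(g,r)$, it is at least $\epsilon_g$ whenever $d\le(r/6)^2$.*

*(d) If $\chi(g)\ge k\ge1$, there are $\epsilon_{g,k}>0$ and an increasing $k$-Lipschitz map $\varphi:[-1,1]\to[-1,1]$, both depending only on $g$ and $k$, such that on $\mathcal R(g\circ\varphi,r)$ it is at least $\epsilon_{g,k}$ whenever $d\le(r/3k)^k$.*

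The proof is in Appendix C. For $N\le n^{3/2-\delta}$, the theorem covers degrees of order $n^{\delta/2}$.

**Interpretation.** Parts (a) and (b) match Theorem 1. Up to constants depending on $k$, and truncation at one, the rates on the max-norm ball are as follows.

| Link | Exhaustive search | PMC and low-degree lower bound |
|---|---|---|
| monotonic | $(R^2/d)^{1/2}$ | $(R^2/d)^{1/2}$ |
| unimodal | $(R^2/d)^{1/2}$ | $(R^4/d)^{1/3}$ |
| $k$ pieces | $(R^2/d)^{1/2}$ | $(R^{2k}/d)^{1/(k+1)}$ |
| only Lipschitz | $(R^2/d)^{1/2}$ | $R^2/\log^2d$ |

Part (c) shows that the monotonicity assumption of [1] is sharp: no other link admits low-degree completion from $O(nr)$ entries at every fixed accuracy.

Now suppose that a link is known only up to a nondecreasing change of variable with Lipschitz constant at most $\chi(g)$. Such changes cannot increase the crossing number. Theorems 1(c) and 2(d) then give matching bounds of order $nr^{\chi(g)}$ at small fixed error.

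Theorem 2 is an unconditional statement about low-degree estimators. For general polynomial-time algorithms it is the customary evidence of hardness, but such evidence is not a proof and has known limits [23]. We therefore add a reduction, which gives half the exponent.

In *$k$-sparse learning parity with noise* [24, 25], a secret $x\in\{\pm1\}^r$ is drawn uniformly. A sample consists of a uniform $k$-subset $A\subseteq[r]$ and a label in $\{\pm1\}$ with mean $\frac1k\prod_{l\in A}x_l$. The standard assumption is that, for fixed $k\ge3$ and $\delta>0$, no polynomial-time algorithm distinguishes $r^{k/2-\delta}$ such samples from samples with uniform labels with constant advantage.

**Theorem 3.** *Under this assumption, there is a 1-Lipschitz link $g$ with $k$ pieces for which the following holds. Let $n,N$ be efficiently computable and polynomially bounded functions of $r$, with $d=o(r^{k/2-\delta})$ and $d^2=o(n)$. Then no polynomial-time estimator attains $\mathrm{MSE}\le1/(2k^2)$ on $\mathcal R(g,r)$ from observations $X_t\in\{\pm1\}$.*

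The proof is in Appendix D.

## 6 Conclusions and future work

Monotonicity is a computational assumption in single index matrix completion. The number of monotonic pieces sets both the power of the rank and, on the max-norm ball, the rate of convergence.

Three questions remain open.

- At fixed exact rank, we have not determined the best dependence on $\epsilon$.
- Theorem 2 does not cover $N\ge n^{3/2}$, where better algorithms may exist.
- We do not know how to obtain the full exponent $k$ from a standard cryptographic assumption.

## Appendix A. Notation and standard facts

Scalars are identified with constant matrices. The max-norm is a norm, and it satisfies [3, 26]
$$\|A\|_\infty\le\|A\|_{\max}\le\sqrt{\operatorname{rank}A}\,\|A\|_\infty,\qquad \|A\circ A'\|_{\max}\le\|A\|_{\max}\|A'\|_{\max}.$$
The last inequality follows by tensoring factorizations. By Grothendieck's inequality, the unit ball lies in twice the convex hull of the rank-one sign matrices.

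We also use the regret bound for following the regularized leader. Let $\Psi$ take values in $[0,H]$ on a compact convex set, and be continuous and $\lambda$-strongly concave for some norm. Let $\ell_t$ be linear and $\Lambda_t$-Lipschitz for that norm. Let $y_t$ maximize $\Phi_t=\Psi+\eta\sum_{s<t}\ell_s$. For every $y$,
$$\Phi_{t+1}(y)\le\Phi_t(y_t)-\tfrac\lambda2\|y-y_t\|^2+\eta\ell_t(y_t)+\eta\Lambda_t\|y-y_t\|\le\Phi_t(y_t)+\eta\ell_t(y_t)+\frac{\eta^2\Lambda_t^2}{2\lambda}.$$
Telescoping gives
$$\sum_t\ell_t(y)\le\sum_t\ell_t(y_t)+\frac H\eta+\frac\eta{2\lambda}\sum_t\Lambda_t^2.\tag{1}$$

## Appendix B. Error analysis of PMC

### B.1 Towards the proof of Theorem 1

**Lemma 1.** *For every $b$ and every fixed $W$ with $\|W\|_{\max}\le1$,*
$$\mathbb E\sum_t(M(e_t)-p_t)\,\phi_b(p_t)\,W(e_t)\le16\eta N .$$

*Proof.* On $\mathcal K$, Hadamard's inequality gives $0\le\log\det(I+Y)\le2n\log2$. Put $A=I+Y$. The second derivative in a symmetric direction $\Delta$ is $-\|A^{-1/2}\Delta A^{-1/2}\|_F^2$, and
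$$|\Delta_{ij}|\le\sqrt{A_{ii}A_{jj}}\;\|A^{-1/2}\Delta A^{-1/2}\|_F\le2\|A^{-1/2}\Delta A^{-1/2}\|_F .$$
So the regularizer is $\frac14$-strongly concave for $\|\cdot\|_\infty$. Write $\gamma_{t,b}=\rho_t\phi_b(p_t)W_{t,b}(e_t)$. By (1),
$$\sum_t\rho_t\phi_b(p_t)W(e_t)\le\sum_t\gamma_{t,b}+\frac{2n\log2}\eta+2\eta\sum_t\rho_t^2.\tag{2}$$

The weights $w_t$ follow the leader regularized by entropy, which is 1-strongly concave for the $\ell_1$ norm. Since $|\gamma_{t,a}|\le|\rho_t|$ and $\sum_aw_{t,a}\gamma_{t,a}=\rho_tS_t(e_t,p_t)$, (1) also gives
$$\sum_t\gamma_{t,b}\le\sum_t\rho_tS_t(e_t,p_t)+\frac{\log(B+1)}\eta+\frac\eta2\sum_t\rho_t^2.\tag{3}$$

Step 2 ensures that $(x-p_t)S_t(e_t,p_t)\le0$ for every $x\in[-1,1]$. Given the past and $e_t$, the residual $\rho_t$ has mean $M(e_t)-p_t$ and second moment at most $5$. Hence $\mathbb E[\rho_tS_t(e_t,p_t)]\le0$.

Combine (2) and (3) and take expectations. Since $2n\log2+\log(B+1)\le3n=3\eta^2N$, the bound is $15.5\,\eta N$. Solving Step 1 with entrywise error $\eta/10$ adds at most $\sqrt5\,\eta N/10$ to the expectation of (2), and the total remains below $16\eta N$. ∎

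For a family of matrices $\Gamma_c$, $c\in[-1,1]$, let $V(\Gamma)$ be $\|\Gamma_{-1}\|_{\max}$ plus the total variation of $c\mapsto\Gamma_c$ in max-norm.

**Lemma 2.** *Let $\omega:\mathbb R\to\mathbb R$ be convex. Suppose that, for all $e$ and all $c\in[-1,1]$,*
$$(M(e)-c)\,\Gamma_c(e)\ge\omega(M(e)-c).\tag{4}$$
*Then $\mathbb E\sum_e\pi(e)\,\omega(M(e)-\hat M(e))\le17\,V(\Gamma)/\sqrt d$.*

*Proof.* Write $V=V(\Gamma)$. The linear interpolation of the matrices $\Gamma_{c_b}$ is
$$\tilde\Gamma_p=\Gamma_{-1}+\sum_{b=1}^B\phi_b(p)\,(\Gamma_{c_b}-\Gamma_{c_{b-1}}).$$
Applying Lemma 1 to each term gives $\mathbb E\sum_t(M(e_t)-p_t)\tilde\Gamma_{p_t}(e_t)\le16\eta NV$.

Let $p=\lambda c_{b-1}+(1-\lambda)c_b$ with $\lambda\in[0,1]$. Both grid points are within $\eta$ of $p$, and all entries of $\Gamma_c$ are bounded by $V$. By (4) and convexity,
$$(M(e)-p)\tilde\Gamma_p(e)\ge\lambda\,\omega(M(e)-c_{b-1})+(1-\lambda)\,\omega(M(e)-c_b)-\eta V\ge\omega(M(e)-p)-\eta V .$$
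Thus $\frac1N\sum_t\mathbb E\,\omega(M(e_t)-P_t(e_t))\le17\eta V$. The location $e_t$ is independent of $P_t$, so Jensen's inequality finishes the proof. ∎

**Lemma 3.** *If $M\in\mathcal M_k(R)$, then (4) holds with $\omega(x)=2^{-k}|x|^{k+1}$ for a family with $V(\Gamma)\le(2k+4)R^k$.*

*Proof.* Write $M=g(Z)$, with $g$ monotonic on each interval $[\tau_{s-1},\tau_s]$, where $-R=\tau_0<\dots<\tau_k=R$. Call the values $g(\tau_s)$ critical.

Let $c\in[-1,1]$ be noncritical. Call piece $s$ active if $c$ lies strictly between $g(\tau_{s-1})$ and $g(\tau_s)$. In that case let $\zeta_s(c)$ be the smallest solution of $g(z)=c$ in the piece. Define
$$Q_c(z)=\operatorname{sgn}(g(R)-c)\prod_{s\text{ active}}\frac{z-\zeta_s(c)}2,\qquad\Gamma_c=Q_c(Z).$$

The function $g-c$ changes sign once in each active piece and nowhere else. So $Q_c$ has the sign of $g-c$ wherever $g\ne c$. Each factor has absolute value at least $|g(z)-c|/2$, a number in $[0,1]$, and there are at most $k$ factors. Therefore
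$$(g(z)-c)\,Q_c(z)\ge2^{-k}|g(z)-c|^{k+1}.\tag{5}$$
Each $\zeta_s$ is monotonic in $c$, so $Q_c$ has one-sided limits. At a critical value, define $Q_c$ by one of these limits. This preserves (5).

*Bounding the variation.* Each factor $(Z-\zeta_s)/2$ has max-norm at most $R$, so $\|\Gamma_c\|_{\max}\le R^k$. Between consecutive critical values, the active set and the leading sign are constant. Changing one factor at a time there gives
$$\|\Gamma_c-\Gamma_{c'}\|_{\max}\le\tfrac12R^{k-1}\sum_{s\text{ active}}|\zeta_s(c)-\zeta_s(c')| .$$
Over all levels, $\zeta_s$ travels at most the length of its piece, and these lengths sum to $2R$. The moving roots therefore contribute at most $R^k$ to the variation. There are at most $k+1$ critical values, and each contributes a jump of at most $2R^k$. Adding $\|\Gamma_{-1}\|_{\max}\le R^k$ proves the claim. ∎

### B.2 Proof of Theorem 1

**(a)** By Lemmas 2 and 3,
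$$\mathbb E\sum_e\pi(e)|M(e)-\hat M(e)|^{k+1}\le34(k+2)2^kR^k/\sqrt d .$$
Raise this to the power $2/(k+1)$ and apply Jensen's inequality. The constant follows from $34(k+2)2^k\le204^{(k+1)/2}$.

**(b)** Let $Q$ be the best uniform approximation to $g$ on $[-R,R]$ of degree at most $\ell$, where $\ell\ge1$. Jackson's theorem gives $\|g-Q\|_\infty\le2R/\ell$. Comparison with the zero polynomial gives $\|Q\|_\infty\le2$.

The Chebyshev coefficients of $x\mapsto Q(Rx)$ are therefore at most $4$ in absolute value. The recurrence $T_{j+1}=2xT_j-T_{j-1}$ gives $\|T_j(Z/R)\|_{\max}\le3^j$. Hence $\|Q(Z)\|_{\max}\le6\cdot3^\ell$.

Take $\Gamma_c=Q(Z)-c$. Then $V(\Gamma)\le7\cdot3^\ell$. Since
$$(g-c)(Q-c)\ge\tfrac12(g-c)^2-\tfrac12(g-Q)^2,$$
condition (4) holds with $\omega(x)=x^2/2-2R^2/\ell^2$. Lemma 2 yields
$$\mathrm{MSE}(\hat M)\le4R^2/\ell^2+238\cdot3^\ell/\sqrt d .$$
Choose $\ell=\lceil\frac14\log_3d\rceil$.

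**(c)** For each $c\in[-1,1]$, the set $\{g\ne c\}$ splits into at most $k+1$ consecutive groups on which the sign of $g-c$ is constant and alternates. Choose a zero $\zeta_s$ of $g-c$ between each pair of adjacent groups. With the appropriate sign, $Q_c(z)=\pm\prod_s\big(L(z-\zeta_s)/2\big)$ satisfies (5). It also satisfies $|Q_c|\le L^k$ on $[-1,1]$ and $\|Q_c(Z)\|_{\max}\le(L\sqrt r)^k$.

For an integer $J\ge1$, put $\Gamma_c=Q_{\lfloor Jc\rfloor/J}(Z)$. Then $V(\Gamma)\le5J(L\sqrt r)^k$, and (4) holds with
$$\omega(x)=2^{-k}(|x|-1/J)_+^{k+1}-L^k/J .$$
Lemma 2 and Jensen's inequality give
$$\mathrm{MSE}(\hat M)\le\frac2{J^2}+2\left[(2L)^k\left(\frac1J+85J\sqrt{\frac{r^k}d}\right)\right]^{2/(k+1)} .$$
Choose $J$ large, and then $d/r^k$ large, in terms of $\epsilon,k,L$. ∎

## Appendix C. The low-degree lower bound

### C.1 Towards the proof of Theorem 2

Let $K=2^q$ with $q\ge1$. Draw $u_i,v_j\in\mathbb F_2^q$ and $a_i,a'_j\in\{\pm1\}$ independently and uniformly, and put
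$$F(i,j)=a_ia'_j(-1)^{\langle u_i,v_j\rangle}.\tag{6}$$
A list of entries defines a bipartite multigraph on the rows and columns it touches. Call a multigraph *even* if all its degrees are even. Write $s(H)$ for the dimension of its cycle space over $\mathbb F_2$. For connected $H$ with $\ell$ edges and $v$ vertices, $s(H)=\ell-v+1$.

**Lemma 4.** *Let $H$ have $\ell$ edges, and let $s=s(H)$. The joint cumulant $\kappa(H)$ of $(F(e))_{e\in H}$ vanishes unless $H$ is connected and even. In that case $|\kappa(H)|\le s^sK^{s-\ell/2}$.*

*Proof.* We first bound moments. Averaging over the signs shows that $\mathbb E\prod_{e\in G}F(e)=0$ unless $G$ is even. For even $G$, let $A$ be its biadjacency matrix modulo 2. Each of the $q$ coordinates contributes $\mathbb E(-1)^{x^\top Ay}=2^{-\operatorname{rank}A}$, with rank over $\mathbb F_2$. So the moment equals $K^{-\operatorname{rank}A}$.

Suppose $G$ is also connected. An Euler tour obtains $G$ from a cycle of length $|G|$ by $s(G)-1$ identifications of vertices on the same side. The biadjacency matrix of the cycle has rank $|G|/2-1$. An identification replaces two rows, or two columns, by their sum, and so lowers the rank by at most one. Thus $\operatorname{rank}A\ge|G|/2-s(G)$. Adding over components, every even $G$ satisfies
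$$0\le\mathbb E\prod_{e\in G}F(e)\le K^{s(G)-|G|/2}.\tag{7}$$

Now use the formula
$$\kappa(H)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{G\in\mathcal P}\mathbb E\prod_{e\in G}F(e),$$
where $\mathcal P$ ranges over partitions of the edges. Only partitions into even blocks contribute, so $H$ must be even. If $H$ is disconnected, the cumulant vanishes by independence.

The cycle spaces of the blocks are nonzero subspaces, with disjoint supports, of the cycle space of $H$. Hence $\sum_Gs(G)\le s$ and $|\mathcal P|\le s$. By (7), each product is at most $K^{s-\ell/2}$.

Fix a spanning tree of $H$. An even subgraph is determined by its edges outside the tree, and $H$ has $s$ such edges. So there are at most $j^s/j!$ partitions into $j$ even blocks. The absolute values of the coefficients sum to at most $\sum_{j\le s}j^{s-1}\le s^s$. ∎

**Lemma 5.** *Let $M=c+hF$, with $0<|h|\le\frac12$ and standard Gaussian noise. Suppose $4h^2d\le K$ and $(D+1)^4K^2\le n/2$. Then every estimator of degree at most $D$ has MSE at least $h^2/2$ on average over $F$.*

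*Proof.* By translation and the symmetry of $F$, take $c=0$ and $h>0$. Fix a target entry $e_0$. Write $f_t=F(e_t)$ for $0\le t\le N$, and $\hat f=\hat M(e_0)/h$. For a set $\alpha$, write $f^\alpha=\prod_{t\in\alpha}f_t$, and similarly for other sequences.

*Reduction to cumulants.* The magnitudes $|X_t|$ are i.i.d. and independent of $F$ and of the locations. Condition on the magnitudes and the locations. Given $F$, the signs $y_t=\operatorname{sgn}X_t$ are then independent with means $\theta_tf_t$, where $\theta_t=\tanh(h|X_t|)$. The estimator $\hat f$ is a multilinear polynomial of degree at most $D$ in these signs.

For $\beta\subseteq[N]$, let $H_\beta$ consist of $e_0$ and the edges $e_t$ with $t\in\beta$. Define
$$U=\sum_{|\beta|\le D}\kappa(H_\beta)\prod_{t\in\beta}\frac{\theta_t(y_t-\theta_tf_t)}{1-\theta_t^2}.$$
Given $F$, the variable $y_t-\theta_tf_t$ has mean zero. Its variance and its covariance with $y_t$ both equal $1-\theta_t^2$. For $\alpha\subseteq[N]$ with $|\alpha|\le D$, the moment-cumulant recursion therefore gives
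$$\mathbb E[y^\alpha U]=\theta^\alpha\sum_{\beta\subseteq\alpha}\kappa(H_\beta)\,\mathbb Ef^{\alpha\setminus\beta}=\theta^\alpha\,\mathbb E[f_0f^\alpha]=\mathbb E[y^\alpha f_0].$$
It follows that $\mathbb E[\hat ff_0]=\mathbb E[\hat fU]$, and hence
$$\mathbb E(\hat f-f_0)^2=\mathbb E(\hat f-U)^2+1-\mathbb EU^2\ge1-\mathbb EU^2.\tag{8}$$

The terms of $U$ are orthogonal, and $\theta_t^2/(1-\theta_t^2)=\sinh^2(hX_t)$. A Gaussian integral gives $\mathbb E\sinh^2(hX_t)=(e^{4h^2}-1)/4\le2h^2$. Removing the conditioning,
$$\mathbb EU^2\le\sum_{|\beta|\le D}(2h^2)^{|\beta|}\,\mathbb E\,\kappa(H_\beta)^2.\tag{9}$$

*Counting the graphs.* Suppose $H_\beta$ is connected and even, with $\ell$ edges and $s(H_\beta)=s$. Then $\ell\ge2$ and $1\le s<\ell$. There is an Euler tour that starts by traversing $e_0$ from its row to its column. Among the next $\ell-2$ vertices of the tour, $s-1$ repeat earlier vertices and $\ell-s-1$ are new. So there are at most $\ell^{2s}n^{\ell-s-1}$ possible vertex sequences.

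For each sequence, the expected number of lists of distinct samples that occupy its remaining $\ell-1$ edges is at most $(N/n^2)^{\ell-1}$. The expected number of such sets $\beta$ is therefore at most $\ell^{2s}d^{\ell-1}n^{-s}$.

Insert this count and Lemma 4 into (9):
$$\mathbb EU^2\le\frac1K\sum_{\ell\ge2}\left(\frac{2h^2d}K\right)^{\ell-1}\sum_{s\ge1}\left(\frac{(D+1)^4K^2}n\right)^s\le\frac1K\le\frac12 .$$
By (8), the error at $e_0$ is at least $h^2/2$. This holds for every entry. ∎

**Lemma 6.** *Assume the hypotheses of Theorem 2. Let $r_0\ge2$ be a power of two, let $0<|h|\le\frac12$, and suppose $4h^2d\le r_0^k$. There are random sign matrices $F_1,\dots,F_k$, each of rank at most $r_0$, such that for $M=c+hF_1\circ\dots\circ F_k$ every estimator of degree at most $D$ has average MSE at least $h^2/2$.*

*Proof.* Let $q\ge1$ be least with $K=2^q\ge4h^2d$. Then $K\le r_0^k$ and $K\le2d$, so Lemma 5 applies. Split the $q$ coordinates in (6) into $k$ groups, possibly empty, of size at most $\log_2r_0$. Let $F_s$ be the factor coming from group $s$, and absorb the signs $a_ia'_j$ into $F_1$. Each factor has at most $r_0$ distinct rows up to sign. ∎

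### C.2 Proof of Theorem 2

For $h>0$, let $g_{k,h}$ take the value $(-1)^jh$ at $h(k-2j)$ for $0\le j\le k$. Make it linear between these points and constant beyond them. It is 1-Lipschitz and has $k$ monotonic pieces. For sign matrices of rank at most $r_0$,
$$g_{k,h}\Big(h\sum_sF_s\Big)=hF_1\circ\dots\circ F_k,\qquad\Big\|h\sum_sF_s\Big\|_{\max}\le hk\sqrt{r_0}.\tag{10}$$

**(a)** Let $\psi=\min\{1,(R^{2k}/d)^{1/(k+1)}\}$ and $h=\sqrt\psi/(2k)$. Let $r_0$ be the largest power of two not exceeding $4R^2/\psi$. Then $hk\sqrt{r_0}\le R$, and
$$r_0^k\ge(R^2/\psi)^k\ge\psi d\ge4h^2d .$$
Lemma 6 and (10) give the bound $h^2/2=\psi/(8k^2)$.

**(b)** Take $r_0=2$, $k=\lceil\log_2d\rceil$ and $h=\min\{\frac12,R/(2k)\}$. Again $hk\sqrt{r_0}\le R$ and $r_0^k\ge4h^2d$. The resulting bound $h^2/2$ has the stated order.

For the remaining parts we use the following observation. Suppose a link $f$ satisfies
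$$f(z_0+j\Delta)=c+(-1)^jh,\qquad0\le j\le k,\tag{11}$$
along a progression in $[-1,1]$, with $0<|h|\le\frac12$. Suppose also that $d\le(r/3k)^k$, which forces $r>3k$. Let $r_0$ be the largest power of two with $kr_0\le r-1$. Then $r_0\ge2$ and $r_0\ge r/(3k)$, so $r_0^k\ge d\ge4h^2d$. The matrix
$$Z=z_0+\Delta\sum_s\frac{1-F_s}2$$
has rank at most $r$ and entries in $[-1,1]$, and $f(Z)=c+hF_1\circ\dots\circ F_k$. By Lemma 6, the worst-case error on $\mathcal R(f,r)$ is at least $h^2/2$. It remains to establish (11).

**(c)** Since $g$ is not monotonic, there are $x<y<z$ with $g(y)$ strictly above both $g(x)$ and $g(z)$, or strictly below both. By symmetry assume the former, and take $y$ to maximize $g$ on $[x,z]$. Choose a level $a$ with
$$\max\{g(x),\,g(z),\,g(y)-1\}<a<g(y).$$
Let $(z_-,z_+)\subseteq[x,z]$ be the component of $\{g>a\}$ containing $y$. Then $g(z_-)=g(z_+)=a$, and the value at the midpoint lies in $(a,a+1)$. This is (11) with $k=2$.

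**(d)** Let $g-c$ alternate in sign at $x_0<\dots<x_k$. Choose $h$ with the sign of $g(x_0)-c$ and with $0<|h|<\min\{\frac12,\min_j|g(x_j)-c|\}$. By continuity, there are points $y_j\in(x_{j-1},x_j)$ for $j\ge1$, and then $y_0\in(x_0,y_1)$, with $g(y_j)=c+(-1)^jh$.

Let $\varphi$ be the piecewise linear map sending $-1+2j/k$ to $y_j$. It is increasing and $k$-Lipschitz, and $g\circ\varphi$ satisfies (11). ∎

## Appendix D. Proof of Theorem 3

Take $g=g_{k,1/k}$. Give each row an independent uniform $k$-subset $A_i\subseteq[r]$, and each column an independent uniform $x_j\in\{\pm1\}^r$. Put $Z_{ij}=\frac1k\sum_{l\in A_i}x_{jl}$. Then $M=g(Z)$ lies in $\mathcal R(g,r)$, and $M_{ij}=\frac1k\prod_{l\in A_i}x_{jl}$.

Suppose an estimator has error at most $1/(2k^2)$. We may clip it to $[-1,1]$. Since $M_{ij}^2=1/k^2$, expanding the square gives $\mathbb E[\hat M(e_0)M(e_0)]\ge1/(4k^2)$ for an independent uniform entry $e_0=(i_0,j_0)$.

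Given a sparse parity instance, draw $e_0,e_1,\dots,e_N$ uniformly. The expected number of these locations in column $j_0$ is $d+1$. The expected number of coincidences among them is at most $(d^2+d)/n$. So with probability $1-o(1)$ they lie in distinct rows, and there are at most $r^{k/2-\delta}$ of them. If this fails, output a random answer.

Assign one parity sample to each of these locations. Use its subset for the row and its label for the observation, but withhold the label $y$ at $e_0$. Draw all other row subsets and all other column secrets afresh, and simulate the observations in the other columns. Run the estimator, and accept with probability $(1+y\hat M(e_0))/2$.

If the labels come from a secret, the simulation is within $o(1)$ in total variation of the model above, with that secret as $x_{j_0}$. We then accept with probability at least $\frac12+\frac1{8k^2}-o(1)$. If the labels are uniform, $y$ is independent of $\hat M(e_0)$, and we accept with probability $\frac12$. This contradicts the assumption. ∎

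## Appendix E. Proof of Proposition 1

We use the following aggregation bound for regression with random design and standard Gaussian noise [27]. For every finite family $\mathcal F\subseteq[-1,1]^{n\times m}$, there is an estimator that satisfies, for all $M\in[-1,1]^{n\times m}$,
$$\mathrm{MSE}\le\min_{A\in\mathcal F}\sum_e\pi(e)(A(e)-M(e))^2+\frac{C\log|\mathcal F|}N .$$

We may assume $R\le\sqrt d$, since otherwise the zero estimator suffices. Put $s=\lceil R\sqrt d\rceil\le n+1$. By Grothendieck's inequality, $Z$ is the expectation of $2R$ times a random rank-one sign matrix. Averaging $s$ independent copies shows that some such average $Z'$ has $\sum_e\pi(e)(Z(e)-Z'(e))^2\le4R^2/s$.

The entries of $Z'$ take at most $s+1$ values. Extend $g$ by constants outside $[-R,R]$, and round its values at those points to multiples of $1/s$. The resulting matrix approximates $M$ with squared error at most $8R^2/s+2/s^2$. It belongs to a family, independent of $M$, of size at most $2^{2ns}(2s+1)^{s+1}$. The aggregation bound gives
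$$\mathrm{MSE}\le C\left(\frac{R^2}s+\frac sd\right)=O\!\left(\frac R{\sqrt d}\right).\qquad∎$$
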